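\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\corr}{Corr}
\DeclareMathOperator{\disp}{Disp}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\giid}{G_{iid}}
\newcommand{\viid}{v_{iid}}
\newcommand{\vmatch}{v_{\Delta}}
\newcommand{\lzero}{L_0^2(F)}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{A Short Proof of the Efficiency Theorem\\ for Coupling Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
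We give a short proof of the theorem of Cytrynbaum and S\"avje that the efficiency gain of a coupling design is a weighted average of dispersion times match quality.
Our approach is to compare the design with two elementary ones, independent assignment and cluster randomization.
On each eigenspace of the coupling operator, the design has the same second moments as a mixture of these two, possibly with a negative weight.
The theorem then follows from the classical design effect of cluster sampling and Pythagoras' theorem.
The argument is self-contained and needs only the original hypotheses.
\end{abstract}

\section{Introduction}

Consider an experiment whose units have been matched into groups of size $k$, with each unit's treatment to be drawn from a distribution $F$.
The experimenter could draw all treatments independently, or could give every member of a group the same treatment.
Both designs are easy to analyze.
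The second is cluster randomization, and it multiplies the variance of an average by the familiar factor $1+(k-1)Q$, where $Q$ is an intraclass correlation.

The coupling designs of \citet{CS}, henceforth CS, aim to spread each group's treatments apart.
The main result of CS, their Theorem 5.7, gives the exact variance reduction from doing so.
It is a weighted average, over the eigenspaces of a conditional expectation operator, of terms
\[
\text{dispersion} \times \text{match quality}.
\]
We show that this theorem reduces to the formula for cluster randomization.
Match quality is the intraclass correlation $Q$, and dispersion is $-(k-1)$ times the weight that the design implicitly puts on clustering.
The reduction has two steps:
\begin{enumerate}
\item In Section~\ref{sec:dispersion}, we prove the product formula on any space of functions where the design acts as a mixture of independent and cluster randomization.
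One identity gives both the dispersion and the variance.
\item In Section~\ref{sec:efficiency}, we observe that each eigenspace is such a space, and that different eigenspaces contribute uncorrelated parts of the estimator.
Adding their variances proves the theorem.
\end{enumerate}
Appendix~\ref{app:main} contains the complete proof.
It invokes no result of CS.

\subsection{Related Literature}

The framework, the theorem and the corollaries below are due to CS, and our contribution is the argument.
Theirs is the only earlier proof that we know of, and Section~\ref{sec:comparison} compares the two.
We retain their conditioning identity, Equation~\eqref{eq:conditioning} below, and their use of orthogonality.
CS also discuss cluster randomization, as the coupling with the lowest dispersion and as a description of how rotation sampling and antithetic variates behave on their worst eigenspaces.
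We use it as a benchmark for every eigenspace of every coupling.

The design effect $1+(k-1)Q$ is standard in survey sampling \citep{Kish}, and the version we need is equivalent to identities in the appendix of CS.
Design effects involving a product of two intraclass correlations appear in regression with grouped data \citep{ScottHolt,Moulton}.
Mixing independence with perfect dependence is an old model for equicorrelated variables \citep{Tallis}, and orthogonal expansions of bivariate distributions are also classical \citep{Lancaster}.
For binary treatments, \citet[Proposition 4]{Cai} obtain a related interpolation.
They show that the variance of the difference in means under a saturation design is affine in the variance of the groups' treated fractions, with stratified and cluster randomization as the endpoints.

\section{Overview}\label{sec:overview}

\paragraph{Matched Pairs.}
Let $k=2$ and $F=\mathrm{Bernoulli}(1/2)$.
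Independent assignment $\giid$ puts mass $1/4$ on each point of $\{0,1\}^2$.
Cluster randomization $C$ puts mass $1/2$ on each of $(0,0)$ and $(1,1)$.
The matched pairs design $G$ puts mass $1/2$ on each of the other two points, so
\[
G = 2\giid - C.
\]
An average of unit-level terms has the same mean under all three designs, so its variances obey the same linear relation.
If clustering multiplies the variance by $1+Q$, then matched pairs multiplies it by $2-(1+Q)=1-Q$.
The gain from pairing is exactly the loss from clustering.

\paragraph{General Couplings.}
Most couplings cannot be written as $\lambda C+(1-\lambda)\giid$ for any real $\lambda$.
The reasoning above, however, uses only second moments.
For functions in a single eigenspace, the second moments always have this form, with $\lambda$ the eigenvalue.

\section{Dispersion and Match Quality}\label{sec:dispersion}

\subsection{Designs and Estimators}

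Fix a partition of $n$ units into groups of size $k\ge 2$, and write $ig$ for member $i\in[k]$ of group $g\in[n/k]$.
Let $\Pi_k(F)$ be the set of exchangeable laws of $(D_1,\dots,D_k)$ with all marginals equal to $F$.
The \emph{coupling design} for $G\in\Pi_k(F)$ draws $(D_{ig})_{i=1}^k\sim G$ independently across groups.
Our two benchmarks are $\giid=F^{\otimes k}$ and the cluster coupling $C$, under which $D_1=\dots=D_k\sim F$.

Given an array $s=(s_{ig})$ of nonrandom real \emph{influence functions} in $L^2(F)$, define the estimator and its scaled variance by
\[
\est(s)=\frac1n\sum_{g}\sum_{i}s_{ig}(D_{ig}),
\qquad
V_G(s)=n\var_G\big(\est(s)\big).
\]
We write $\ip{f}{h}=E_F[f(D)h(D)]$, and $\lzero$ for the mean zero functions in $L^2(F)$.
Sums over $i\ne j$ run over ordered pairs.
The next two definitions are those of CS.

\begin{defn}[Dispersion]
Let $\var_k(a_i)=(k-1)^{-1}\sum_{i=1}^k(a_i-\bar a)^2$ denote the sample variance.
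The dispersion of a nonconstant $\phi\in L^2(F)$ is
\[
\disp_G(\phi)=(k-1)\left(\frac{E_G\var_k(\phi(D_i))}{\var_F(\phi)}-1\right).
\]
\end{defn}

\begin{defn}[Match Quality]
Set
\[
\viid(s)=\frac1n\sum_{g}\sum_i\var_F(s_{ig}),
\qquad
\vmatch(s)=\frac{1}{2n(k-1)}\sum_g\sum_{i\ne j}\var_F(s_{ig}-s_{jg}).
\]
The match quality is $Q_k(s)=1-\vmatch(s)/\viid(s)$, or $1$ if $\viid(s)=0$.
\end{defn}

Note that $V_{\giid}(s)=\viid(s)$.
Also, $\vmatch(s)=\viid(s)[1-Q_k(s)]$ in all cases, since $\viid(s)=0$ forces every $s_{ig}$ to be constant.

\subsection{Efficiency from Cluster Randomization}

The next proposition isolates the condition under which the matched pairs argument goes through.

\begin{prop}[Product Formula]\label{prop:product}
Let $G\in\Pi_k(F)$.
Suppose that a subspace $S\subseteq\lzero$ and a number $\lambda$ satisfy
\begin{equation}\label{eq:scalar}
E_G[f(D_1)h(D_2)]=\lambda\ip{f}{h}\qquad\text{for all } f,h\in S.
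\end{equation}
Then every nonzero $\phi\in S$ has dispersion $\delta=-(k-1)\lambda$.
If all $s_{ig}$ lie in $S$, then
\begin{equation}\label{eq:product}
V_G(s)=\viid(s)\,[1-\delta\, Q_k(s)].
\end{equation}
\end{prop}

For intuition, note that dispersion and the efficiency gain are both affine in the coupling, and both vanish at $\giid$.
Under $C$ they equal $-(k-1)$ and $-(k-1)Q_k(s)$.
Their ratio is therefore $Q_k(s)$ everywhere else on the line through $\giid$ and $C$.
Condition~\eqref{eq:scalar} says that $G$ lies on this line, as far as second moments of functions in $S$ can tell.

Every one-dimensional subspace satisfies \eqref{eq:scalar} for some $\lambda$.
This recovers Proposition 4.2 and Theorem 4.4 of CS, neither of which we need for the main theorem.

\begin{cor}[Parametric Model]\label{cor:parametric}
Let $G\in\Pi_k(F)$ and let $\phi\in L^2(F)$ be nonconstant.
Then $\disp_G(\phi)=-(k-1)\corr_G(\phi(D_1),\phi(D_2))$.
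If $s_{ig}=c_{ig}+a_{ig}\phi$ and $\viid(s)>0$, then $1-V_G(s)/\viid(s)=\disp_G(\phi)\,Q_k(s)$.
\end{cor}

\section{Efficiency Theory}\label{sec:efficiency}

\subsection{The Efficiency Theorem}

The \emph{coupling operator} of $G$ is $(U_G\phi)(d)=E_G[\phi(D_1)\mid D_2=d]$.
By exchangeability, any two distinct positions give the same operator.
We work under Assumption 5.2 of CS.

\begin{assumption}[Discrete Spectrum]\label{as:spectrum}
The space $\lzero$ is the orthogonal direct sum of finitely or countably many eigenspaces $E_m$ of $U_G$.
\end{assumption}

The eigenspaces may be infinite dimensional, and $U_G$ need not be compact.
Let $\lambda_m$ be the eigenvalue on $E_m$, and let $P_m$ be the orthogonal projection of $L^2(F)$ onto $E_m$.
Define the projected array $s^m=(P_ms_{ig})$ and its weight $w_m(s)=\viid(s^m)/\viid(s)$.
We take $\viid(s)>0$, as is needed for relative efficiency to be defined.

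\begin{thm}[Efficiency; CS, Theorem 5.7]\label{thm:main}
Let $G\in\Pi_k(F)$ satisfy Assumption~\ref{as:spectrum}.
All nonzero functions in $E_m$ have the same dispersion, namely $\disp_G(m)=-(k-1)\lambda_m$, and
\begin{equation}\label{eq:main}
1-\frac{\var_G(\est(s))}{\var_{\giid}(\est(s))}
=\sum_{m}w_m(s)\,\disp_G(m)\,Q_k(s^m).
\end{equation}
The series converges absolutely, and $\sum_m w_m(s)=1$.
\end{thm}

The two companion formulas, Corollary 5.9 and Theorem 5.3(b) of CS, follow at once.

\begin{cor}[Variance and Dispersion]\label{cor:companions}
Under the same hypotheses, and for any nonconstant $\phi\in L^2(F)$,
\begin{align*}
V_G(s)&=\sum_m\big\{\disp_G(m)\,\vmatch(s^m)+[1-\disp_G(m)]\,\viid(s^m)\big\},\\
\disp_G(\phi)&=\sum_m\frac{\var_F(P_m\phi)}{\var_F(\phi)}\,\disp_G(m).
\end{align*}
\end{cor}

\begin{ex}[Latin Hypercube]
We revisit the running example of CS.
Cut $[0,1]$ into $k$ equal bins, assign the members of a group to bins by a uniform permutation, and draw each treatment independently and uniformly from its bin.
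Given $D_2$, the treatment $D_1$ is uniform on the other $k-1$ bins.
Mean zero functions that are constant on bins therefore have eigenvalue $-1/(k-1)$, and functions with mean zero on every bin have eigenvalue $0$.
The design acts as $(k\giid-C)/(k-1)$ on the first space and as $\giid$ on the second.
For $k=2$, the first mixture is the one in Section~\ref{sec:overview}.
\end{ex}

\subsection{Comparison with the Original Proof}\label{sec:comparison}

The proof in CS is a direct computation under $G$ that rests on three preliminary results.
These are the correlation formula for dispersion (their Proposition 4.2), the fact that $U_G$ is a self-adjoint contraction (Lemma B.1), and the relation between dispersion and eigenvalues (Theorem 5.3(a)).
The computation expands the variance over pairs of units and substitutes an eigenspace series in both arguments of each covariance.
It passes $U_G$ and the inner product through these series, exchanges the order of summation, and polarizes each term.
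Regrouping gives the variance formula in Corollary~\ref{cor:companions}, which is then converted into \eqref{eq:main}.

Both proofs are elementary, but ours evaluates variances only under the two benchmarks.
Of the four values needed, three are immediate and the fourth is Lagrange's identity for $k$ real numbers.
We never apply $U_G$ to a series, and the only limit taken is an orthogonal sum of random variables.
The correlation and variance formulas become consequences rather than intermediate steps, and the parametric theorem no longer needs its own calculation.

\section{Concluding Remarks}

The proof explains why the efficiency gain factors.
Match quality determines what cluster randomization would cost on a given eigenspace, and the eigenvalue determines what multiple of that cost the design pays.
A coupling helps well-matched groups by making this multiple negative.
The discrete spectrum assumption serves only to split the estimator into uncorrelated parts to which this reasoning applies.

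\appendix

\section{Proofs}

\subsection{Proof of the Efficiency Theorem}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
For $f,h\in S$, the moment $E[f(D_i)h(D_j)]$ equals $\ip{f}{h}$ times the following factor:
\[
\begin{array}{c|ccc}
 & G & C & \giid\\ \hline
i=j & 1 & 1 & 1\\
i\ne j & \lambda & 1 & 0
\end{array}
\]
In each row, the first entry is $\lambda$ times the second plus $1-\lambda$ times the third.
By linearity, any quadratic form $q$ in $f_1(D_1),\dots,f_k(D_k)$, with all $f_i\in S$, satisfies
\begin{equation}\label{eq:mixture}
E_G[q]=\lambda\,E_C[q]+(1-\lambda)\,E_{\giid}[q].
\end{equation}

First take $q=\var_k(\phi(D_i))$.
This is zero under $C$ and unbiased for $\var_F(\phi)$ under $\giid$.
Hence $E_G[q]=(1-\lambda)\var_F(\phi)$, so $\disp_G(\phi)=-(k-1)\lambda$.

Next take $q=n^{-1}\sum_g\big(\sum_i s_{ig}(D_i)\big)^2$.
Its mean under any coupling $H\in\Pi_k(F)$ is $V_H(s)$, because the group totals in the design are independent with mean zero.
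Under $C$ all the $D_i$ equal a single $D\sim F$.
Lagrange's identity $(\sum_i a_i)^2=k\sum_i a_i^2-\frac12\sum_{i\ne j}(a_i-a_j)^2$, with $a_i=s_{ig}(D)$, then gives
\[
V_C(s)=k\,\viid(s)-(k-1)\,\vmatch(s)=\viid(s)\,[1+(k-1)Q_k(s)].
\]
Since $V_{\giid}(s)=\viid(s)$, Equation~\eqref{eq:mixture} yields $V_G(s)=\viid(s)[1+(k-1)\lambda Q_k(s)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding constants to the $s_{ig}$ changes no variance and no projection, so assume $s_{ig}\in\lzero$.
For $f\in E_m$, $h\in\lzero$ and $i\ne j$, conditioning on $D_j$ gives
\begin{equation}\label{eq:conditioning}
E_G[f(D_i)h(D_j)]=\ip{U_Gf}{h}=\lambda_m\ip{f}{h}.
\end{equation}
Thus Proposition~\ref{prop:product} applies with $S=E_m$.
It gives the stated value of $\disp_G(m)$, and
\begin{equation}\label{eq:one}
\viid(s^m)-V_G(s^m)=\viid(s^m)\,\disp_G(m)\,Q_k(s^m).
\end{equation}

We have $s_{ig}=\sum_m s_{ig}^m$ in $L^2(F)$ and $D_{ig}\sim F$ for each of the $n$ units.
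Hence $\est(s)=\sum_m\est(s^m)$ in mean square, under both $G$ and $\giid$.
The summands are orthogonal under both designs, because $s^m_{ig}(D_{ig})\,s^l_{jg'}(D_{jg'})$ has mean zero for $m\ne l$.
This follows from $E_m\perp E_l$ if the two units coincide, from \eqref{eq:conditioning} and $E_m\perp E_l$ if they are distinct members of one group under $G$, and from independence otherwise.
By Pythagoras' theorem,
\begin{equation}\label{eq:pythagoras}
\viid(s)=\sum_m\viid(s^m),\qquad V_G(s)=\sum_m V_G(s^m).
\end{equation}
The first equality says that the weights sum to one.
Both series have nonnegative terms, so their difference converges absolutely.
Summing \eqref{eq:one} over $m$ and dividing by $\viid(s)$ gives \eqref{eq:main}.
\end{proof}

\begin{remark}[Direct Sums]
Reading the sum in Assumption~\ref{as:spectrum} as an orthogonal sum of closed subspaces adds no hypothesis.
For $f\in E_m$ and $h\in E_l$, using \eqref{eq:conditioning} in both orders gives $(\lambda_m-\lambda_l)\ip{f}{h}=0$, so eigenspaces with distinct eigenvalues are orthogonal.
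They are closed because conditional expectation is continuous in mean square.
\end{remark}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:parametric}]
Center $\phi$ and each $s_{ig}$, which changes none of the quantities involved.
The span of $\phi$ then contains every $s_{ig}$, and it satisfies \eqref{eq:scalar} with $\lambda=\corr_G(\phi(D_1),\phi(D_2))$.
Both claims follow from Proposition~\ref{prop:product}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:companions}]
For the first formula, substitute \eqref{eq:one} into the second series in \eqref{eq:pythagoras}, using $\viid(s^m)Q_k(s^m)=\viid(s^m)-\vmatch(s^m)$.
For the second, take every $s_{ig}=\phi$ in \eqref{eq:main}.
All match qualities are then one, and the left side is $\disp_G(\phi)$ by Corollary~\ref{cor:parametric}.
\end{proof}

\end{document}
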